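# Multiclass ROC Analysis—All Complete Linear Three-Class Displays and the Exact Stability of the Sensitivity Surface

Claude

*Autonomous unpublished manuscript*

## Abstract

He, Gallas and Frey proved that a differentiable ideal-observer sensitivity surface determines the likelihood ratio distributions of a three-class system. We strengthen their theorem in two directions, without smoothness assumptions. First, for three classes, we characterize all lists of linear statistics of the decision table whose set of attainable values determines the likelihood ratio distributions. Almost every list of three statistics does so, no list of two does, and some lists of four independent statistics do not. Second, for every fixed number $N\ge3$ of classes, we find the exact order of stability of the sensitivity surface. If the regions under two surfaces are within Hausdorff distance $\varepsilon\le1/2$, the worst-case Wasserstein distance between the distributions of the normalized likelihoods has order $(\varepsilon\log(1/\varepsilon))^{1/N}$. The worst-case difference in optimal expected utility, for utilities in $[0,1]$, has order $(\varepsilon\log(1/\varepsilon))^{1/(N-1)}$. The logarithms are necessary.

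**Keywords:** Ideal observer; Le Cam distance; multiclass receiver operating characteristic (ROC) analysis; restricted ROC surfaces

## I. Introduction

A radiologist who reports a lesion as absent, benign or malignant can be wrong in six ways. A full ROC description of this task occupies six dimensions, so in practice only a few statistics of the decision table are displayed. The usual choice is the three sensitivities, which is justified when the two errors possible under each class are equally costly. This is the equal error utility (EEU) assumption.

He, Gallas and Frey [1] showed that this reduction loses no information about the ideal observer. If two systems have the same continuous and differentiable sensitivity surface, they have the same triplet of likelihood ratio distributions.

Their theorem leaves two questions. Which other statistics, or equivalently which other linear constraints on the prevalence-weighted utilities, have the same property? And what can be concluded when two surfaces are only close?

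This work answers the first question for three classes, and the second, up to constant factors, for the sensitivity surface with any fixed $N\ge3$. We review earlier work, express task performance through a single measure, and then derive the two theorems, which are collected in Section IV-E.

## II. Background

### A. General and Restricted ROC Analysis

General $N$-class analysis uses a hypersurface in the space of all $N(N-1)$ error fractions [2]. Besides the sensitivity surface, proposed three-class reductions include its six relabelings [4] and the surface formed by the three probabilities of a single decision [5]. Edwards and Metz [3] relate such restricted surfaces to constraints on the utilities.

### B. Related Uniqueness Results

The region under the sensitivity surface is the expectation of a random coordinate simplex [6]. In extreme value theory this body is called a max-zonoid, and it is known to determine its generating measure [7]. Thus the extension of [1] to $N$ classes and nonsmooth surfaces is already available, and we do not claim it. The display in [5] is a zonoid, for which uniqueness is classical [12].

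The closest work to our first theorem is that of Molchanov and Nagel [8]. They study uniqueness for averages of diagonal images of a symmetric convex body. Our bodies are asymmetric and our linear maps are arbitrary, but we adapt their use of Mellin transforms on separate strata. Two special cases borrow ideas from tomography: inversion of the star transform [14] and expansion in circular harmonics [19].

On the quantitative side, Hashorva [9] bounds the difference between the support functions of max-zonoids by a Wasserstein distance. Our second theorem concerns the inverse direction. We follow the familiar strategy of smoothing and then inverting, used for zonoids in [15], with a smoothing taken from convex optimization [16], [17].

## III. Task Performance, Displays, and Distances

### A. The Likelihood Ratio Distributions as One Measure

A *system* $E=(P_1,\dots,P_N)$ consists of the class-conditional distributions of the data. Put $Q=\sum_jP_j$. The normalized likelihood vector $x=(dP_j/dQ)_j$ lies in the probability simplex $\Delta$, and the likelihood ratios are $x_i/x_j$.

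Let $\mu$ be the image of $Q$ under $x$. This is the standard measure of the system [11]. The distribution of $x$ under class $j$ is $x_j\mu$, so $\mu$ is equivalent to the family of likelihood ratio distributions. The standard measures are exactly the positive measures on $\Delta$ with $\int x\,d\mu=\mathbf 1$.

For a possibly randomized rule, let $F_{ij}$ be the probability of decision $i$ under class $j$. The attainable tables form a compact convex set $\mathcal C(E)$. Pointwise maximization gives

$$\max_{F\in\mathcal C(E)}\sum_{i,j}u_{ij}F_{ij}=\int\max_i\sum_ju_{ij}x_j\,d\mu. \tag{1}$$

The same formula holds with any finite number of decisions.

Let $\mathcal S(E)$ be the region of the positive orthant under the sensitivity surface. Its support function is $H_E(w^+)$, where

$$H_E(w)=\int\max_iw_ix_i\,d\mu .$$

### B. Three-Class Displays

Let $N=3$. A *display* is a linear map $\Pi$ from decision tables to $\mathbb R^k$. It is *complete* if $\Pi\mathcal C(E)=\Pi\mathcal C(E')$ implies $\mu=\mu'$ for all systems $E,E'$.

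Write $\Pi F=\sum_iA_iF_{i\cdot}$, where $F_{i\cdot}$ is row $i$ and $A_i:\mathbb R^3\to\mathbb R^k$. Subtracting one matrix from all the $A_i$ only translates the display, so we may assume $\sum_iA_i=0$. Define the possibly degenerate triangle

$$T_x=\operatorname{conv}(A_1x,A_2x,A_3x),\qquad \phi_x(w)=\max_i\langle w,A_ix\rangle .$$

By (1), the support function of $\Pi\mathcal C(E)$ is $\int\phi_x\,d\mu$. The edges of $T_x$ are $M_jx$, where

$$M_1=A_2-A_3,\qquad M_2=A_3-A_1,\qquad M_3=A_1-A_2 .$$

The *rank* of $\Pi$ is the dimension of $\sum_jM_j\mathbb R^3$, that is, the number of independent statistics displayed. Distinct points $x,y\in\Delta$ are *confusable* if $T_y$ is a translate of $cT_x$ for some $c>0$.

For the sensitivity display, the upper surface determines the whole attainable set. Indeed, $\max_iw_ix_i=\max_iw_i^+x_i$ unless all $w_i$ are negative, and that case follows from

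$$\min_{i\in S}y_i=\sum_{\emptyset\ne T\subset S}(-1)^{|T|+1}\max_{i\in T}y_i. \tag{2}$$

Completeness of this one display therefore contains the theorem of [1].

### C. Distances Between Systems

For general $N$ we use four distances.

1. $d_S$ is the Hausdorff distance between $\mathcal S(E)$ and $\mathcal S(E')$ in the maximum norm. Thus $d_S=\max_{w\in\Delta}|H_E(w)-H_{E'}(w)|$.
2. $d_C$ is the Hausdorff distance between $\mathcal C(E)$ and $\mathcal C(E')$ in the entrywise maximum norm.
3. $D$ is the supremum of the absolute difference in optimal expected utility, over all prevalences, finite decision sets, and utilities in $[0,1]$. Up to normalization, this is Le Cam's distance [11].
4. $W=\max_jW_1(x_j\mu,x_j\mu')$, where $W_1$ is the Wasserstein distance on $\Delta$, the largest difference between integrals of a 1-Lipschitz function.

We have $d_C\le D$. If $\sum|u_{ij}|=1$ in (1), adding a constant to column $j$ puts its entries in $[0,\pi_j]$, where $\pi_j=\sum_i|u_{ij}|$ serves as the prevalence.

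A system has *range at most $R$* if all its likelihood ratios lie in $[1/R,R]$. The value $R=\infty$ imposes no restriction.

## IV. Theory

We shall prove two claims.

**Claim 1**—A three-class display loses information exactly when it has rank at most two or infinitely many confusable pairs.

**Claim 2**—For $N\ge3$, an error $\varepsilon$ in the sensitivity surface causes worst-case errors in $W$, $d_C$ and $D$ whose orders are powers of $\varepsilon\log(1/\varepsilon)$.

### A. Properties of Likelihood Ratio Distributions and Support Functions

Call a finite signed measure $\tau$ on $\Delta$ *invisible* to a display if

$$\int x\,d\tau=0\quad\text{and}\quad\int\phi_x(w)\,d\tau=0\ \text{ for all }w. \tag{3}$$

**Lemma 1**—A display is complete if and only if its only invisible measure is zero.

*Proof.* If two systems have the same displayed set, then $\mu-\mu'$ is invisible. Conversely, let $\tau\ne0$ be invisible. Scale it so that the common first moment $b$ of $\tau^+$ and $\tau^-$ satisfies $b\le\mathbf1$. Adding mass $1-b_j$ at the $j$th vertex of $\Delta$ to both parts gives distinct standard measures with the same displayed set. ∎

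A *test function* will mean a Borel function that is positively homogeneous of degree one and bounded on the unit sphere. We use three standard facts.

**(F1)** If a compactly supported finite signed measure annihilates every function $|\langle w,\cdot\rangle|$, it annihilates every even test function. This is injectivity of the cosine transform [12, Sec. 3.5].

**(F2)** The *length measure* of a planar convex polygon places the length of each edge at its outer normal. It equals $\phi+\phi''$, where $\phi$ is the support function on the circle [12]. Hence a signed combination of support functions is linear exactly when the same combination of length measures vanishes.

**(F3)** The distribution $\partial_1\partial_2\partial_3\max(y_1,y_2,y_3)$ is the measure $f\mapsto\int f(t,t,t)\,dt$. This follows by differentiating $\mathbf 1\{y_1>y_2,\ y_1>y_3\}$ in $y_2$ and $y_3$. Equivalently,
$$\partial_1\partial_2(\partial_1+\partial_2)\max(0,y_1,y_2)=-\delta_0 .$$

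### B. Displays That Lose Information

To prove incompleteness, it suffices to find an infinite-dimensional space of measures for which $\int\phi_x(w)\,d\tau$ is linear in $w$. On such a space, (3) imposes only finitely many conditions.

If there are infinitely many confusable pairs, the corresponding measures $\delta_y-c\delta_x$ span such a space.

Now suppose the rank is at most two, and take the target to be $\mathbb R^2$. Choose a ball in the open orthant on which $\det(M_1x,M_2x)$ has constant sign or vanishes identically. On this ball, the length measure of $T_x$ is a sum of three terms, the $j$th depending only on $M_jx$. Choose short nonzero vectors $n_j\in\ker M_j$. The measure

$$\delta_x*(\delta_{n_1}-\delta_0)*(\delta_{n_2}-\delta_0)*(\delta_{n_3}-\delta_0)$$

annihilates all three terms. It is nonzero, since its Fourier transform is a product of nonzero entire functions.

For generic $x$, its atoms lie on distinct rays. Moving each atom $y$ to $y/|y|_1$ and multiplying its mass by $|y|_1$ then gives a nonzero measure on $\Delta$ with the same integrals of test functions. Varying $x$ and applying (F2) gives the required space.

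### C. Unique Relationship Between the Remaining Displays and the Distributions

Assume that the rank is at least three and that there are finitely many confusable pairs. Suppose that $\tau\ne0$ is invisible. We derive a contradiction.

**Step 1: normal form.** Let $\mathsf K_n$ be the pair of maps "multiply by $1$" and "multiply by $t$" from polynomials of degree less than $n$ to polynomials of degree at most $n$. Kronecker's theorem [13, Ch. XII] states that, in suitable real bases, $(M_1,M_2)$ is a direct sum of blocks $\mathsf K_n$, their transposes $\mathsf K_n^{\top}$, and a *regular* pair. A pair is regular if it is square and some linear combination of its members is invertible.

Restricting the target to $\sum_jM_j\mathbb R^3$ removes the blocks $\mathsf K_0$. A block $\mathsf K_0^{\top}$ would give $z\ne0$ with $T_{x+tz}=T_x$, hence infinitely many confusable pairs. A block $\mathsf K_2^{\top}$ would force rank two. The only remaining form with a transposed block is $\mathsf K_1\oplus\mathsf K_1^{\top}$.

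In that form there are coordinates $x=(s,z_1,z_2)$ such that, up to a term linear in $x$,

$$\phi_x(w_1,w_2,1)=\max(0,\ sw_1+z_1,\ sw_2+z_2).$$

By (F3), the image of $s\tau$ under $x\mapsto-z/s$ vanishes. This map is injective on $\Delta\cap\{s\ne0\}$, so $\tau$ is carried by $\Delta\cap\{s=0\}$. There the triangles are parallel nondegenerate segments, so any two points are confusable. This convex set therefore has at most one point, and $\int x\,d\tau=0$ gives $\tau=0$.

**Step 2: reduction to an algebra.** In every other case, compose each block $\mathsf K_n$ with evaluation at $t=2,\dots,n+1$. The measure $\tau$ remains invisible. The block becomes $n$ one-dimensional *auxiliary* blocks, with edge multipliers $(1,t,-1-t)$ of distinct nonzero absolute values. Triangles of points in the original regular block are unchanged.

In the regular block, identify source and target through an invertible combination of $M_1,M_2$, and take the real Jordan form of a second combination. Altogether, source and target become a three-dimensional algebra $\mathcal A$, a product of factors $\mathbb C$ or $\mathbb R[t]/(t^n)$, and

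$$M_jx=e_jx,\qquad e_j\in\mathcal A,\qquad e_1+e_2+e_3=0 .$$

Some real combination of the $e_j$ is a unit. Hence in each factor at most one $e_j$ is a nonunit.

**Step 3: a maximal stratum.** The algebra has finitely many ideals, all principal. Write $I^\circ$ for the set of generators of an ideal $I$. These sets partition $\mathcal A$. Choose $I$ maximal subject to $\tau_I:=\tau|_{I^\circ}\ne0$.

Put $\mathcal B=\mathcal A/\operatorname{ann}(I)$. Fixing a generator identifies $I$ with $\mathcal B$, and $I^\circ$ with the group of units $\mathcal B^\times$. Let $J$ be the set of $j$ for which $e_j$ is a unit in $\mathcal B$.

We have $\phi_x(w)+\phi_x(-w)=\frac12\sum_j|\langle w,e_jx\rangle|$. Also, if $e_jx\in I^\circ$, the ideal generated by $x$ contains $I$. Thus (F1) and maximality give

$$\sum_{j\in J}\int f(e_jx)\,d\tau_I=0 \tag{4}$$

for every even test function $f$ vanishing outside $I^\circ$.

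**Step 4: Fourier transformation.** Suppose $J\ne\emptyset$. Let $U$ be the group of units whose components are $\pm1$ in the factors $\mathbb R[t]/(t^n)$ and of modulus one in a factor $\mathbb C$. Then, for some $a\ge0$,

$$\mathcal G:=\mathcal B^\times/\mathbb R^\times\cong\mathbb R^a\times(U/\{\pm1\}).$$

Let $\nu(x)=|\det(y\mapsto xy)|^{1/\dim\mathcal B}$. Since $\Delta\cap I^\circ$ maps injectively into $\mathcal G$, the image of $\nu\tau_I$ is a nonzero finite measure on $\mathcal G$. Take $f=\nu\chi$ in (4), with $\chi$ a character. We find that

$$m(\chi)=\sum_{j\in J}\nu(e_j)\chi(e_j)$$

vanishes wherever the Fourier transform of that measure is nonzero, hence on a nonempty open set.

Fix the character of the compact factor. Then $m$ is a sum of at most three exponentials on $\mathbb R^a$. If it vanishes on an open set, each frequency occurs at least twice, so all frequencies coincide. Therefore $|J|\ge2$ and

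$$e_j=c_ju_je\quad(j\in J),\qquad c_j>0,\quad u_j\in U,\quad e\in\mathcal B^\times .$$

These elements are not all equal in $\mathcal G$, since otherwise $m$ would have no zeros.

If $|J|=3$, then $\sum_jc_ju_j=0$. A factor $\mathbb R[t]/(t^n)$ would force one $c_j$ to equal the sum of the other two. Equality in the triangle inequality, in every factor, would then make the $e_j$ equal in $\mathcal G$. Hence $\mathcal B=\mathbb C$.

If $|J|=2$, relabel so that $J=\{1,2\}$, and put $g=-e_2/e_1\in\mathcal B$. Since $1-g=-e_3/e_1$ is a nonunit, $c_1=c_2$. Thus $g\in U$ and $g\ne\pm1$.

Only four possibilities remain:

- **(a)** $J=\emptyset$;
- **(b)** $J=\{1,2\}$, $g^2=1$ and $g\ne\pm1$;
- **(c)** $J=\{1,2\}$, $\mathcal B=\mathbb R\times\mathbb C$ and $g=(1,\zeta)$, with $\zeta$ nonreal and $|\zeta|=1$;
- **(d)** $\mathcal B=\mathbb C$, and the $e_j$ are the edges of a nondegenerate triangle.

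Appendix I excludes each of them, which proves Claim 1.

### D. Quantitative Relationship Between the Sensitivity Surface and the Distributions

Now let $N\ge3$, $2\le R\le\infty$ and $0<\varepsilon\le1$. Constants $c,C>0$ depend only on $N$. Set

$$\delta=\max(\varepsilon,1/R),\qquad L=1+\log(1/\delta)=\int_0^1\frac{dt}{\max(\delta,t)} .$$

Note that $\varepsilon L\le1$. Let $E,E'$ have range at most $R$ and $d_S\le\varepsilon$, and put $\tau=\mu-\mu'$.

For $m\in S\subset\{1,\dots,N\}$, write $\partial_S=\prod_{i\in S}\partial_i$ and

$$\Theta_{S,m}=\{\theta\in[0,1]^N:\ \theta_m=1,\ \theta_i=0\text{ for }i\notin S\}.$$

This face carries $(|S|-1)$-dimensional Lebesgue measure, a unit mass when $|S|=1$.

**Lemma 2**—If $\psi$ is positively homogeneous of degree one and smooth near $[0,\infty)^N\setminus\{0\}$, then

$$\Big|\int\psi\,d\tau\Big|\le C\varepsilon\sum_{S}\sum_{m\in S}\int_{\Theta_{S,m}}\frac{|\partial_S\psi(\theta)|}{\max(\delta,\min_{i\in S}\theta_i)}\,d\theta. \tag{5}$$

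*Proof.* Integrating in each coordinate gives, for $\eta>0$,

$$\psi(x+\eta\mathbf1)=\psi(\eta\mathbf1)+\sum_{S\ne\emptyset}\int_{\prod_{i\in S}[0,x_i]}\partial_S\psi(t+\eta\mathbf1)\,dt,$$

where $t_i=0$ outside $S$. By homogeneity, the integrand is bounded by a multiple of $|t|^{1-|S|}$, which is integrable. Let $\eta\to0$ and substitute $t=r\theta$, with $dt=r^{|S|-1}dr\,d\theta$. This yields

$$\psi(x)=\sum_S\sum_{m\in S}\int_{\Theta_{S,m}}\partial_S\psi(\theta)\,\min_{i\in S}\frac{x_i}{\theta_i}\,d\theta .$$

Let $B(\theta)=\int\min_{i\in S}(x_i/\theta_i)\,d\tau$. The minimum is at most $x_m$, so $|B|\le2$. An index with $\theta_i<1/R$ may be dropped from the minimum, because $x_i/\theta_i\ge x_m$. Applying (2) to the other indices gives $|B|\le C\varepsilon/\max(1/R,\min_{i\in S}\theta_i)$. The two bounds together give (5). ∎

To bound $W$, let $f=x_jf_0$, where $f_0$ is 1-Lipschitz and vanishes somewhere on $\Delta$. Extend $f$ to a $C$-Lipschitz function on $\mathbb R^N$, and let $f_h$ be its mollification at scale $h\le1$. Put $s=\sum_ix_i$ and $\psi(x)=sf_h(x/s)$. Then $|f-\psi|\le Ch$ on $\Delta$, and $|\partial_S\psi|\le Ch^{1-N}$ on every $\Theta_{S,m}$. Since $|\tau|(\Delta)\le2N$, Lemma 2 gives

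$$W\le C(h+\varepsilon Lh^{1-N}). \tag{6}$$

The integrands in (1) are also convex. Appendix II uses this to gain a power of $h$:

$$D\le C(h+\varepsilon Lh^{2-N}). \tag{7}$$

We choose $h=(\varepsilon L)^{1/N}$ in (6) and $h=(\varepsilon L)^{1/(N-1)}$ in (7). Appendix III constructs systems that attain the resulting orders.

### E. Theorems of Completeness and Stability, and Corollaries on ROC Analysis

**Theorem of Completeness**—A linear display of the three-class decision table determines the triplet of likelihood ratio distributions of every system if and only if it has rank at least three and only finitely many confusable pairs.

**Theorem of Stability**—Let $N\ge3$, $2\le R\le\infty$, $0<\varepsilon\le1$, and $L=1+\log\min(R,1/\varepsilon)$. Over all pairs of $N$-class systems of range at most $R$ with $d_S\le\varepsilon$,

$$\sup W\asymp(\varepsilon L)^{1/N},\qquad \sup d_C\asymp\sup D\asymp(\varepsilon L)^{1/(N-1)} .$$

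The implied constants depend only on $N$. The lower bounds hold even for systems with smooth likelihood ratio densities and noncrossing surfaces.

**Corollary 1**—A set of entries of the three-class decision table is complete if and only if it contains an entry from each true class.

*Proof.* Such a set has rank at least three. The width of $T_x$ along an entry from class $j$ is $x_j$, so no pair is confusable. If class $j$ is omitted, $T_x$ does not depend on $x_j$, and infinitely many pairs are confusable. ∎

**Corollary 2**—Let $\omega=e^{2\pi i/3}$. A three-class display with $k=3$ is complete whenever
$$\det M_1\,\det M_2\,\det M_3\,\det(M_2-\omega M_1)\ne0 .$$
In particular, Lebesgue-almost every such display is complete.

*Proof.* The pair is regular and $|J|=3$, so only case (d) can arise. That case uses the hypothesis on confusable pairs only for an equilateral triangle, which requires $\det(M_2-\omega M_1)=0$. The displayed polynomial is not identically zero, as $M_1=M_2=\mathrm{Id}$ shows. ∎

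Rank alone does not suffice. The display $(F_{11}+F_{22},\,F_{12}+F_{21},\,F_{13},\,F_{23})$ has rank four, but it confuses $(a,b,0)$ with $(b,a,0)$.

**Corollary 3**—For $N,R,\varepsilon$ as in the Theorem of Stability, there are systems of range at most $R$ with $\mathcal S(E)\subset\mathcal S(E')$ and $d_S\le\varepsilon$ such that $E$ is the better system for distinguishing class $N$ from all the others. At suitable prevalences, its accuracy is higher by at least $c(\varepsilon L)^{1/(N-1)}$.

This is proved in Appendix III. Qualitative failures of such orderings are known for max-stable laws [10]. The corollary shows that the reversal can have the largest order allowed by (7).

## V. Conclusion

For three classes, the completeness found in [1] does not depend on the EEU assumption. It holds for almost every choice of three linear statistics, and the Theorem of Completeness identifies all exceptions in every dimension.

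Completeness does not make the sensitivity surface an equally precise guide to every task. For three classes, surfaces within $\varepsilon$ can conceal a utility difference of order $\sqrt{\varepsilon\log(1/\varepsilon)}$, and no larger order.

Both theorems concern ideal observers. We have not classified complete displays for $N\ge4$, nor determined how the stability constants grow with $N$.

## Appendix I

We exclude the four cases of Section IV-C. Let $\Gamma$ be the cone over $\Delta$, written in the coordinates of $\mathcal A$. It is closed and convex and contains no line.

### A. No Invertible Edge

Each factor contains at most one nonunit $e_j$, so $\mathcal B=\mathcal A=\mathbb R^3$. We may assume that $e_j$ vanishes in factor $j$. After rescaling the target, $\phi_x(w)=\max_iw_ix_i$ up to a term linear in $x$.

Apply $\partial_1\partial_2\partial_3$ in $w$. Points with a zero coordinate contribute nothing, and (F3) gives

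$$\int\operatorname{sgn}(x_1x_2x_3)\int_{\mathbb R}\varphi(tx^{-1})\,dt\,d\tau_I(x)=0$$

for smooth compactly supported $\varphi$. Take $\varphi(w)=f(w^{-1})b(|w|)$. Here $b\ge0$ is a bump function on $(0,\infty)$, and $f$ is any smooth even test function whose support on the sphere lies in $\mathcal A^\times$. The inner integral is a fixed positive multiple of $f(x)$. Since $\Delta$ meets each line through the origin at most once, $\tau_I=0$, a contradiction.

### B. A Reflection

Here $\dim I$ is two or three. We first show that the odd part of $\int_I\phi_x(w)\,d\tau$ is linear in $w$. For $\dim I=3$, this follows from (3).

For $\dim I=2$, let $n\ne0$ annihilate $I$, and take the one-sided derivative of (3) at $n$ in direction $w$. This replaces each $T_x$ by its face with outer normal $n$. For $x\in I$, that face is $T_x$. For $x\notin I$, some $e_jx$ lies outside $I$, so the face is a point or a segment. Its support function then has linear odd part, which proves the assertion.

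Split $I=I_+\oplus I_-$ into the eigenspaces of $g$. After multiplication by $e_1^{-1}$, the triangle of $x\in I$ is a translate of $\operatorname{conv}(0,x,gx)$. The latter has support function $(a+|b|)_+$, where $a=\langle w,x_+\rangle$ and $b=\langle w,x_-\rangle$. Its odd part is $(a+k)/2$, where $k=\operatorname{sgn}(a)\min(|a|,|b|)$.

Thus $\int_Ik\,d\tau$ is linear in $w$. It vanishes whenever $w$ annihilates $I_+$ or $I_-$, so it is zero. Now

$$2k=\operatorname{sgn}(b)\big(|a+b|-|a-b|\big)=\operatorname{sgn}(a)\big(2|a|+2|b|-|a+b|-|a-b|\big).$$

Choose a one-dimensional eigenspace, and let $\eta(x)$ be the sign of the coordinate on it. Use the first identity if it is $I_-$ and the second if it is $I_+$. In either case the sign factors as $\eta(x)$ times a function of $w$. Since $x_\pm\notin I^\circ$, (F1) gives

$$\int\eta f\,d(\tau_I+g_*\tau_I)=0$$

for every even test function $f$ vanishing outside $I^\circ$. Every odd test function on $I^\circ$ has the form $\eta f$, and (4) covers the even ones. Hence $\tau_I+g_*\tau_I$ annihilates all test functions.

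As $\tau_I\ne0$, some $x\in I^\circ\cap\Gamma$ must have $gx\in\Gamma$. The points $x_+\pm tx_-$, for $0<t\le1$, lie in $\Gamma$ and give infinitely many confusable pairs. Finally, $g^2=1$ excludes auxiliary factors from $I$, so these pairs are confusable for the original display. This is a contradiction.

### C. A Rotation About an Axis

Here $I=\mathcal A$. Write $x=(s,z)$, and normalize the triangle to $\operatorname{conv}(0,x,gx)$ as above. For $(t,w)\in\mathbb R\times\mathbb C$, put $a=ts+\operatorname{Re}(wz)$ and $b=ts+\operatorname{Re}(w\zeta z)$. The odd part of (3) gives $\int\operatorname{median}(0,a,b)\,d\tau=0$.

Differentiating in $t$ and using $\int s\,d\tau=0$ shows that $\int s\mathbf1\{ab<0\}\,d\tau=0$ for almost every $(t,w)$. Let $\rho$ be the image of $s\tau_I$ under $u=z/s$. By homogeneity,

$$\int k(wu)\,d\rho(u)=0\ \text{ for almost every }w,\qquad k=\mathbf1_H+\mathbf1_{H'}-2\cdot\mathbf1_{H\cap H'}, \tag{A1}$$

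where $H=\{\operatorname{Re}u<-1\}$ and $H'=\zeta^{-1}H$.

Let $k_n(r)$ be the $n$th Fourier coefficient of $k$ on the circle $|u|=r$. The circles begin to meet $H$ and $H'$ at $r=1$, and begin to meet the wedge $H\cap H'$ at some $r_0>1$. The arcs of intersection grow from length zero. If $1+\zeta^n\ne0$, then $k_n(r)\ne0$ just above $1$. Otherwise the first two terms cancel, and $k_n(r)\ne0$ just above $r_0$. Therefore

$$\hat k_n(\gamma)=\int_1^\infty k_n(r)r^{-\gamma-1}\,dr$$

is analytic for $\operatorname{Re}\gamma>0$ and not identically zero.

Multiply (A1) by $|w|^{-\gamma}e^{-in\arg w}$, with $\operatorname{Re}\gamma=1/2$, and integrate against Haar measure on $\mathbb C^\times$. Fubini's theorem applies because $\int|u|^{1/2}d|\rho|\le\int|sz|^{1/2}d|\tau|<\infty$. We obtain

$$\hat k_n(\gamma)\int|u|^\gamma e^{in\arg u}\,d\rho=0 .$$

The Fourier transform of $|u|^{1/2}\rho$ on $\mathbb C^\times$ thus vanishes on a dense set, so $\rho=0$. Since $z/s$ is injective on $\Delta\cap I^\circ$, we get $\tau_I=0$, a contradiction.

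### D. A Complex Plane

Here $\mathcal A=\mathbb R\times\mathbb C$ and $I=0\times\mathbb C$. By maximality, $\tau$ is carried by $I\cup(\mathbb R\times0)$. Projecting onto $\mathbb C$ shows that $\tau_I$ itself satisfies (3).

Move $\tau_I$ to the unit circle with weight $|x|$, and call the result $\sigma$. It is carried by the closed arc cut out by $\Gamma$, whose length is less than $\pi$. With $\theta_j=\arg e_j$, (F2) gives

$$\Big(\sum_j|e_j|e^{in\theta_j}\Big)\int e^{in\theta}d\sigma(\theta)=0\qquad(n\in\mathbb Z). \tag{A2}$$

Let $\alpha\le2\pi/3$ be the smallest exterior angle of the triangle with edges $e_j$. If the sum in (A2) vanishes, its terms form a triangle with the same side lengths, and the law of cosines gives $\cos n\alpha=\cos\alpha$. Consequently, for all Borel sets $B$,

$$\sigma(B+\alpha)+\sigma(B-\alpha)=2\cos\alpha\;\sigma(B).$$

There is an open arc $O$, longer than $\pi-\alpha$, such that $\sigma$ vanishes on $O$ and on $O+\alpha$. By the recurrence, it vanishes on every $O+l\alpha$, $l\in\mathbb Z$. These arcs cannot cover the circle. Hence $\alpha=2\pi p/q$ in lowest terms, with $2\pi/q>\pi-\alpha$. This forces $q=2p+1$, and then $\alpha\le2\pi/3$ forces $p=1$.

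The triangle is therefore equilateral, and $T_{\omega x}=T_x$ on $I$. Since $I$ lies in the original regular block and there are finitely many confusable pairs, the arc cut out by $\Gamma$ has length at most $2\pi/3$. Equation (A2) now reads $\sigma+\omega_*\sigma+\omega^2_*\sigma=0$, so $\sigma$ is a multiple of $\delta_x-\delta_{\omega x}$ for some $x$. Its first moment vanishes, so $\sigma=0$, a contradiction.

## Appendix II

We prove (7). By (1), it suffices to bound $|\int f\,d\tau|$ for $f(x)=\max_{a\in\mathcal K}\langle a,x\rangle$, with $\mathcal K\subset[0,1]^N$ compact and convex. By approximation, we may assume that $\mathcal K$ has interior points.

### A. Smoothing

Let $\Phi(y)=\log\int_{\mathcal K}e^{\langle a,y\rangle}da$. Give $a$ the density $e^{\langle a,y\rangle-\Phi(y)}$ on $\mathcal K$. Put $Z=\langle a,y\rangle$, and let $\sigma_i\le1$ be the standard deviation of $a_i$.

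We have $0\le f(y)-\mathbb EZ\le N$, as in [16]. Indeed, if $a^*$ attains $f(y)$, then

$$t^N\int_{\mathcal K}e^{t\langle a-a^*,y\rangle}da=\int_{t(\mathcal K-a^*)}e^{\langle b,y\rangle}db$$

is nondecreasing in $t$, and we differentiate at $t=1$. Since $Z\le f(y)$, it follows that $\mathbb E|Z-\mathbb EZ|\le2N$.

Borell's lemma gives $\|Y-\mathbb EY\|_p\le C_p\,\mathbb E|Y-\mathbb EY|$ for every linear functional $Y$ of a log-concave random vector [18, Sec. 2.4]. Hence $Z$ has standard deviation at most $C$. By Hölder's inequality, a joint cumulant of such functionals, of order between $2$ and $N+1$, is bounded by $C$ times the product of their standard deviations.

For $0<h\le1$, put

$$s=\sum_ix_i,\qquad y=\frac{x}{hs},\qquad\psi(x)=hs\,\langle y,\nabla\Phi(y)\rangle .$$

Then $\psi$ satisfies the assumptions of Lemma 2, and $0\le f-\psi\le Nh$ on $\Delta$.

### B. Derivatives

Let $\kappa_{T,l}(y)$ be the joint cumulant of $(a_i)_{i\in T}$ and $l$ copies of $Z$. It is the derivative of $\Phi$ of order $|T|+l$, evaluated on those coordinate directions and on $l$ copies of $y$. With $\mathcal E=\sum_iy_i\partial_{y_i}$ and $i\notin T$,

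$$\partial_{y_i}\kappa_{T,l}=\kappa_{T\cup\{i\},l}+l\kappa_{T\cup\{i\},l-1},\qquad \mathcal E\kappa_{T,l}=\kappa_{T,l+1}+l\kappa_{T,l}.$$

Also, for smooth $u$,

$$\partial_{x_i}[s^pu(y)]=s^{p-1}\big[(h^{-1}\partial_{y_i}-\mathcal E+p)u\big](y). \tag{A3}$$

Since $\psi=hs\,\kappa_{\emptyset,1}$, the derivative $\partial_S\psi$ is a combination, with bounded coefficients, of terms $s^{1-|S|}h^{1-|T|}\kappa_{T,l}$. Here $T\subset S$ and $1\le|T|+l\le N+1$.

On $\Theta_{S,m}$ we have $1\le s\le N$, and the terms of order one are bounded. The cumulant estimate therefore gives

$$|\partial_S\psi|\le C+Ch^{1-|S|}\prod_{i\in S}(h+\sigma_i). \tag{A4}$$

### C. Integration

For $|S|<N$, (A4) is at most $Ch^{2-N}$, so the corresponding integral in (5) is at most $CLh^{2-N}$.

Let $|S|=N$. On $\Theta_{S,m}$ we have $a_m=hsZ-\sum_{i\ne m}\theta_ia_i$, so $\sigma_m\le Ch+\sum_{i\ne m}\theta_i\sigma_i$. Therefore

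$$\prod_i(h+\sigma_i)\le C\Big(h+\sum_{i\ne m}\theta_i\sigma_i^2\Big). \tag{A5}$$

By (A3), $\partial_{\theta_i}\mathbb Ea_i=s^{-1}\big(\sigma_i^2/h-\operatorname{Cov}(a_i,Z)\big)$. The covariance is bounded and $0\le\mathbb Ea_i\le1$. Hence, for $i\ne m$ and any values of the other coordinates,

$$\int_0^1\sigma_i^2\,d\theta_i\le Ch. \tag{A6}$$

The weight in (5) is at most $\sum_{j\ne m}1/\max(\delta,\theta_j)$. Consider the integral of $\theta_i\sigma_i^2/\max(\delta,\theta_j)$. If $i=j$, the factor $\theta_i$ cancels the weight, and (A6) gives the bound $Ch$. If $i\ne j$, integrating first in $\theta_i$ gives $ChL$. The term $h$ in (A5) also contributes at most $ChL$.

Every integral in (5) is thus at most $CLh^{2-N}$. Adding the smoothing error proves (7).

## Appendix III

We prove the lower bounds and Corollary 3. Put $d=N-1\ge2$. A probability density $p$ on $(0,\infty)^d$ with mean $\mathbf1$ defines a system: class $N$ has density $p(t)$, and class $j\le d$ has density $t_jp(t)$. The likelihood ratios against class $N$ are the $t_j$.

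### A. Prescribing the Change in the Surface

For smooth $G$ with compact support in $(0,\infty)^d$, let

$$q=\partial_1\cdots\partial_d\Big(G+\sum_it_i\partial_iG\Big).$$

Since $d\ge2$, we have $\int q=\int t_jq=0$. For $w>0$, the integral of $q$ over $\{\max_{j\le d}w_jt_j\le v\}$ equals $\frac{d}{dv}[vG(v/w_1,\dots,v/w_d)]$. Integrating over $v\ge w_N$ gives

$$\int\max(w_1t_1,\dots,w_dt_d,w_N)\,q\,dt=w_NG(w_N/w_1,\dots,w_N/w_d). \tag{A7}$$

### B. Construction

We use two choices of parameters:

$$\text{(i) } h=(\varepsilon L)^{1/(N-1)},\ n=1;\qquad\text{(ii) } h=(\varepsilon L)^{1/N},\ n=\lfloor1/h\rfloor .$$

Put $r=\max\{3/(R+2),\ \tfrac34\varepsilon^{1/(2N)}\}$. Then $r\le3/4$ and $\log(1/r)\asymp L$. Also $h\le3r$, because $\varepsilon L\le2\sqrt\varepsilon$.

Fix a nonzero smooth $b\ge0$ with compact support in $(0,1)$. Let $\eta=1/(4d)$ and $\ell=\sum_jt_j$, and define

$$a(t)=\frac1{t_1}\,b\Big(\frac{\log t_1}{\log r}\Big)\prod_{j=3}^db\Big(\frac{t_j-1}{\eta}\Big),\qquad \beta(\ell)=\sum_{l=0}^{n-1}b\Big(\frac{\ell-d}{\eta h}-l\Big).$$

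Set $G=c_0\varepsilon\,a(t)\beta(\ell)$, with $c_0>0$ small and depending only on $N$. In the coordinates $(t_1,\ell,t_3,\dots,t_d)$, whose Jacobian is one,

$$A:=\int a\,dt_1dt_3\cdots dt_d\asymp L .$$

This is the source of the logarithm: each dyadic range of $t_1$ contributes to the integral, while $t_1a$ stays bounded.

The support of $G$ lies in the interior of $\Omega=[r,\frac94-r]^d$. On $\Omega$, every likelihood ratio is at most $9/(4r)-1\le R$. Since $t_1\ge h/3$ on the support, $|q|\le Cc_0\varepsilon h^{-N}/t_1$. For both parameter choices it follows that

$$\int|q|\le Cc_0\,\varepsilon L\,n\,h^{1-N}\le Cc_0 .$$

Choose a smooth $p_0\ge|q|$ supported in $\Omega$, with $\int p_0\le Cc_0$. For small $c_0$, the point $z=(\mathbf1-\int tp_0)/(1-\int p_0)$ lies in $[7/8,9/8]^d$. Let $p_1$ be a smooth probability density supported in $\Omega$ with mean $z$. When $R=\infty$, it may instead be taken positive on the whole open orthant. Put

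$$p=p_0+\Big(1-\int p_0\Big)p_1 .$$

The densities $p$ and $p+q$ define systems $E$ and $E'$ of range at most $R$. By (A7), with $t_j=w_N/w_j$,

$$0\le H_{E'}(w)-H_E(w)=w_1t_1G(t)\le Cc_0\varepsilon w_1 .$$

For small $c_0$, this gives $\mathcal S(E)\subset\mathcal S(E')$ and $d_S\le\varepsilon$.

### C. Separation

For smooth $u$, integration by parts gives

$$\int u(\ell)q\,dt=(-1)^d\int G\,\big[(1-d)u^{(d)}-\ell u^{(d+1)}\big]dt=c_0\varepsilon A\int u\,Y''\,d\ell, \tag{A8}$$

where $Y(\ell)=\ell\beta^{(d-1)}(\ell)$. Equality of the outer terms extends to continuous $u$.

**Choice (i).** Since $d\ge2$, the function $b^{(d-1)}$ takes a negative value. Hence $Y(\ell_0)\le-ch^{2-N}$ for some $\ell_0\in(d,d+\eta)$. Take prevalences proportional to $(1,\dots,1,\ell_0)$, and let the task be to decide whether the class is $N$. The optimal accuracy of $E$ is

$$\frac1{d+\ell_0}\int\max(\ell,\ell_0)\,p\,dt .$$

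By (A8), passing to $E'$ changes it by

$$\frac{c_0\varepsilon A\,Y(\ell_0)}{d+\ell_0}\le-c\,\varepsilon Lh^{2-N}=-ch .$$

This proves Corollary 3. The accuracy has the form (1) with $\sum|u_{ij}|\le N$, so $D\ge d_C\ge ch/N$.

**Choice (ii).** Take $u$ with $u'=-\operatorname{sgn}Y'$. It is constant on each side of $[d,d+\eta]$. Since $\ell=1/x_N-1$, it defines a $C$-Lipschitz function on $\Delta$. Each of the $n$ bumps contributes at least $ch^{2-N}$ to $\int|Y'|$. Applying (A8) to the class $N$ distributions gives

$$W\ge c\,\varepsilon L\,n\,h^{2-N}\ge c'h .$$

This completes the proof of the Theorem of Stability.
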